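# The Hellinger–Kantorovich distance and couplings of product measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Hellinger–Kantorovich distances between the factors decide how well two product measures can be coupled.

Two sequences of independent random variables can be coupled with almost surely square-summable distances if and only if the squared Hellinger–Kantorovich distances between their laws are summable. Otherwise the two product laws are carried by sets at infinite distance. An analogous dichotomy holds for Poisson processes.

We also give a formula, valid up to numerical constants, for the truncated Kantorovich–Wasserstein distance between two arbitrary product measures. It extends to all distances a recent result for total variation. When the factors are close, the optimal probability of exceeding a given distance has an exact Gaussian limit, determined by a Legendre transform of the Hellinger–Kantorovich distances.

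## 1 Introduction

This paper asks what is measured by the sum $\sum_n\mathsf{HK}^2(\mu_n,\nu_n)$ of the squared Hellinger–Kantorovich distances between two sequences of probability measures. In Part I we use the Logarithmic Entropy-Transport problem of Liero, Mielke and Savaré [15] to prove a tensorization theorem for truncated transport costs. In Part II we deduce the answer: this sum and its rescalings determine whether, and how well, the two product measures can be coupled at finite $\ell^2$ distance.

**From Kakutani's theorem to couplings at finite distance.** Given probability measures $\mu_n,\nu_n$ on metric spaces $(X_n,\mathsf d_n)$, set
$$
\mathbf X=\prod_nX_n,\qquad \boldsymbol\mu=\bigotimes_n\mu_n,\qquad \boldsymbol\nu=\bigotimes_n\nu_n,\qquad \mathbf d^2(x,y)=\sum_n\mathsf d_n^2(x_n,y_n).\tag{1.1}
$$
For the two distances between which $\mathsf{HK}$ interpolates, the meaning of the sum is classical. The Wasserstein sum $\sum_n\mathsf W_{\mathsf d_n}^2(\mu_n,\nu_n)$ is the least expectation of $\mathbf d^2$ over all couplings. By Kakutani's theorem [11], if $\mu_n\sim\nu_n$ for all $n$, then $\boldsymbol\mu$ and $\boldsymbol\nu$ are equivalent or singular according as $\sum_n\mathsf{Hell}^2(\mu_n,\nu_n)$ converges or diverges. Neither sum answers the following question.

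> *When is there a coupling of $\boldsymbol\mu$ and $\boldsymbol\nu$ with $\mathbf d<\infty$ almost surely, and how small can $\mathbf d$ be made?*

By the three-series theorem, coupling the coordinates independently succeeds exactly when $\sum_n\mathsf W^2_{\mathsf d_n\wedge1}(\mu_n,\nu_n)<\infty$. Dependent couplings can do better, even for singular measures. For instance, let $\mu_n$ and $\nu_n$ be uniform on $[0,1]$ and $[a_n,1+a_n]$, with $a_n>0$ small, and let $\mathsf d_n^2=|x-y|$. Both classical sums are comparable to $\sum a_n$. Yet a coupling with $\sum|x_n-y_n|<\infty$ exists precisely when $\sum a_n^{3/2}<\infty$ (Section 4.4).

**From Hellinger sums to Hellinger–Kantorovich sums.** Put $U(s)=s\log s-s+1$. The Logarithmic Entropy-Transport functional with cost $\mathsf c$ is
$$
\mathsf{LET}_{\mathsf c}(\mu,\nu)=\inf_\gamma\ \int U(\sigma_1)\,d\mu+\int U(\sigma_2)\,d\nu+\int\mathsf c\,d\gamma,\tag{1.2}
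$$
where $\gamma$ ranges over the nonnegative measures on $X\times X$ with marginals of the form $\sigma_1\mu$ and $\sigma_2\nu$. The Hellinger–Kantorovich distance, introduced in [15] and independently in [4, 13], is given by
$$
\mathsf{HK}^2_{\mathsf d}=\mathsf{LET}_{\ell(\mathsf d)},\qquad \ell(s)=-\log\cos^2(s\wedge\pi/2).\tag{1.3}
$$
We prove the following.

**(i) A dichotomy** (Theorem 4.2). A coupling with $\mathbf d<\infty$ almost surely exists if and only if
$$\sum_n\mathsf{HK}^2_{\mathsf d_n}(\mu_n,\nu_n)<\infty .$$
If the series diverges, $\boldsymbol\mu$ and $\boldsymbol\nu$ are carried by two sets at infinite distance. The discrete distance gives back Kakutani's theorem.

**(ii) A dimension-free formula** (Theorem 4.1). Define
$$
\Lambda:=\inf\Big\{\lambda\in(0,1]:\ \sum_n\mathsf{HK}^2_{\lambda(\mathsf d_n\wedge1)}(\mu_n,\nu_n)\le\lambda^4\Big\},\qquad\inf\emptyset:=1.\tag{1.4}
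$$
Then, with no assumption on the measures or on the number of factors,
$$
\tfrac15\Lambda\le\mathsf W_{\mathbf d\wedge1}(\boldsymbol\mu,\boldsymbol\nu)\le\tfrac43\Lambda .
$$
Rescaling the distances gives every other truncation level.

**(iii) Concave costs** (Corollary 4.3). For $\ell^1$ sums of distances, we determine up to constants the bounded Lipschitz distance and the transport cost of every concave power. On the cube $\{0,1\}^{\mathbb N}$ this covers all Euclidean Wasserstein costs of order $p<2$.

**(iv) An exact limit** (Theorem 5.1). Let $\Phi$ be the standard normal distribution function. If the densities $d\nu_n/d\mu_n$ tend to $1$ uniformly and the Hellinger sum stays bounded, then uniformly in $r>0$
$$
\min_\pi\pi(\mathbf d>r)=2\Phi(h(r))-1+o(1),\qquad h(r)^2=\sup_{\lambda>0}\Big(\sum_n\mathsf{HK}^2_{\lambda\mathsf d_n}(\mu_n,\nu_n)-\lambda^2r^2\Big),\tag{1.5}
$$
where $\pi$ ranges over the couplings of $\boldsymbol\mu$ and $\boldsymbol\nu$.

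**(v) Poisson processes** (Theorem 6.1). Two Poisson processes can be coupled and matched, up to finitely many points and with finite quadratic cost, if and only if their intensities are at finite $\mathsf{HK}$ distance.

The main difficulty is the lower bound in (ii), since the cost $1\wedge\mathbf d^2$ is not additive and its optimal couplings need not be products. The key observation is that the two optimal potentials of (1.2) have *stochastically ordered laws* under $\mu$ and $\nu$. Their sums can therefore be truncated without cancellation.

**Earlier work.** The closest result is due to Avital, Kontorovich, Vershynin and Zou [1]. They determine the total variation distance between arbitrary finite products up to universal constants, also through a scalar equation. Smirnov [19] independently treated Bernoulli products, the case asked about in [14]. Total variation is $\mathsf W^2_{\mathbf d\wedge1}$ when all $\mathsf d_n$ are discrete, so (ii) extends such a characterization to arbitrary distances.

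Yu [24] studied $\min_\pi\pi(\mathbf d>r)$ for the powers of two *fixed* measures, with $r^2$ proportional to the dimension. His large deviation rates already combine entropy and transport. In (iv) the factors vary and approach each other. The same minimum governs adversarially robust testing, see [18]. An infinitesimal statistical interpretation of $\mathsf{HK}$, through Cramér–Rao bounds, is given in [10].

For broad classes of equivalence relations, a coupling supported on the relation exists exactly when the measures agree on invariant events [22, 9]. This gives no criterion in terms of the factors. Plans whose marginals are only absolutely continuous with respect to given laws are familiar in ergodic theory [8]. Transport at infinite Wasserstein distance on $\mathbb R^\infty$ is studied in [12]. For Poisson processes, the two extreme cases are the Hellinger criterion [3, 21] and the Wasserstein estimates of [5, 6].

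**Part I** collects the facts we need from [15] and proves the ordering of the potentials (Section 2). It then establishes the tensorization theorem for arbitrary costs (Section 3).

**Part II** contains (i)–(iii) and two examples (Section 4), the Gaussian limit (Section 5) and the Poisson dichotomy (Section 6).

**Main notation**

| Symbol | Meaning |
|---|---|
| $\gamma^{\mathrm x},\gamma^{\mathrm y}$ | first and second marginal of $\gamma$ |
| $\mathsf T_{\mathsf c}$, $\mathsf W_{\mathsf d}^2=\mathsf T_{\mathsf d^2}$ | optimal transport cost, squared Wasserstein distance |
| $\mathrm{KL}(\alpha\Vert\mu)$ | relative entropy |
| $\mathrm{TV}(\alpha,\mu)$ | $\sup_A(\alpha(A)-\mu(A))$ |
| $\mathsf{Hell}^2(\mu,\nu)$ | $\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ |
| $\mathsf B_{\mathsf c}$ | normalized Entropy-Transport functional (2.2) |

# Part I. Entropy-Transport problems and product measures

## 2 Preliminaries

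### 2.1 The setting

All spaces are Polish. A *cost* is a lower semicontinuous function $X\times X\to[0,\infty]$. A *distance* is finite and lower semicontinuous, but need not induce the topology; in particular the discrete distance is allowed. Products have finitely or countably many factors. Until Section 6, the measures $\mu,\nu,\mu_n,\nu_n$ are probabilities.

We use two results of [15].

**Theorem 2.1.**

**a)** ([15, Theorem 3.3, Corollary 4.16].) *For a bounded cost $\mathsf c$, problem (1.2) has a minimizer. Its densities have Borel versions $\sigma_i:X\to[0,\infty)$ satisfying*
$$\sigma_1(x)\sigma_2(y)\ge e^{-\mathsf c(x,y)}\quad\text{on }A_1\times A_2,$$
*where $A_1,A_2$ are Borel sets with $\mu(A_1)=\nu(A_2)=1$. Equality holds almost everywhere with respect to the minimizer.*

**b)** ([15, Theorem 6.7].) *$\mathsf{HK}_{\mathsf d}^2(\mu,\nu)$ is the minimum of*
$$\int\Big((r_1-r_2)^2+4r_1r_2\sin^2\frac{\mathsf d(x_1,x_2)\wedge\pi/2}{2}\Big)\,d\alpha$$
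*over a class of measures $\alpha$ on $(X\times[0,\infty))^2$ that depends only on $\mu$ and $\nu$.*

Since $\sin^2(\pi/4)\le3\sin^2(1/2)$, part b) gives
$$
\mathsf{HK}^2_{\mathsf d\wedge1}\le\mathsf{HK}^2_{\mathsf d}\le3\,\mathsf{HK}^2_{\mathsf d\wedge1}.\tag{2.1}
$$

### 2.2 The normalized functional

It is convenient to restrict (1.2) to probability plans:
$$
\mathsf B_{\mathsf c}(\mu,\nu):=\inf_{\gamma\in\mathcal P(X\times X)}\ \mathrm{KL}(\gamma^{\mathrm x}\Vert\mu)+\mathrm{KL}(\gamma^{\mathrm y}\Vert\nu)+\int\mathsf c\,d\gamma.\tag{2.2}
$$
If $\gamma$ has value $E$ in (2.2), then $m\gamma$ has value $2U(m)+mE$ in (1.2). This is least at $m=e^{-E/2}$. Hence
$$
\mathsf{LET}_{\mathsf c}=2-2e^{-\mathsf B_{\mathsf c}/2},\qquad\text{and so}\qquad \mathsf B_{\mathsf c}-\tfrac14\mathsf B_{\mathsf c}^2\le\mathsf{LET}_{\mathsf c}\le\mathsf B_{\mathsf c}\quad\text{if }\mathsf B_{\mathsf c}<\infty.\tag{2.3}
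$$
For bounded $\mathsf c$, the minimizers of (1.2) are those of (2.2) multiplied by $e^{-\mathsf B_{\mathsf c}/2}$. Moreover, $a\mapsto\mathsf B_{a\mathsf c}$ is concave, nondecreasing and $(\sup\mathsf c)$-Lipschitz on $[0,\infty)$, and it vanishes at $0$. In particular,
$$
\mathsf B_{a\mathsf c}\ge a\,\mathsf B_{\mathsf c}\quad(a\le1),\qquad \mathsf B_{a\mathsf c}\le a\,\mathsf B_{\mathsf c}\quad(a\ge1).\tag{2.4}
$$
On $[0,1]$ we have $s^2\le\ell(s)\le\ell(1)s^2\le\frac54s^2$. With (2.3) and (2.4), this yields
$$
\tfrac34\,\mathsf B_{\lambda^2\mathsf c}\le\mathsf{HK}^2_{\lambda(\mathsf d\wedge1)}\le\tfrac54\,\mathsf B_{\lambda^2\mathsf c}\qquad\text{for }\mathsf c=1\wedge\mathsf d^2,\quad 0<\lambda\le1.\tag{2.5}
$$

We also recall the standard formulas for exponential tilts. Suppose that $u$ takes values $\mu$-a.e. in an interval of length $b$, and let $\mu^{(t)}=e^{tu}\mu/\int e^{tu}d\mu$. Differentiation of $\log\int e^{tu}d\mu$ gives
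$$
\mathrm{KL}(\mu^{(1)}\Vert\mu)=\int_0^1t\operatorname{Var}_{\mu^{(t)}}u\,dt,\qquad \int u\,d(\mu^{(1)}-\mu)=\int_0^1\operatorname{Var}_{\mu^{(t)}}u\,dt.\tag{2.6}
$$
The density of $\mu^{(t)}$ lies in $[e^{-tb},e^{tb}]$, and a variance is a minimum over constants. Therefore
$$
e^{-tb}\operatorname{Var}_\mu u\le\operatorname{Var}_{\mu^{(t)}}u\le e^{tb}\operatorname{Var}_\mu u.\tag{2.7}
$$

### 2.3 Optimal potentials and their laws

The next lemma gathers the consequences of the optimality conditions. Property c) is the one that makes truncation possible.

**Lemma 2.2 (Ordered potentials).** *Let $\mathsf c$ be a cost with $\mathsf c\le b\le1$, and write $\mathsf B=\mathsf B_{\mathsf c}(\mu,\nu)$. There are a minimizer $\gamma$ of (2.2) and Borel functions $f,g:X\to[0,b]$ such that:*

- **a)** *$f(x)-g(y)\le\mathsf c(x,y)$ everywhere, with equality $\gamma$-a.e.;*
- **b)** *$\gamma^{\mathrm x}$ and $\gamma^{\mathrm y}$ are proportional to $e^{-f}\mu$ and $e^g\nu$, and $\int e^{-f}d\mu\int e^gd\nu=e^{-\mathsf B}$;*
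- **c)** *$\mu(f>s)\ge\nu(g>s)$ for every $s\in\mathbb R$;*
- **d)** *$\int f\,d\mu-\int g\,d\nu\ge\mathsf B$ and $\operatorname{Var}_\mu f+\operatorname{Var}_\nu g\le4\mathsf B$.*

*Proof.* Take the minimizer $e^{-\mathsf B/2}\gamma$ of Theorem 2.1 a). Since $\mathsf c$ is finite, $\sigma_i>0$ on $A_i$. Thus $\gamma^{\mathrm x}\sim\mu$ and $\gamma^{\mathrm y}\sim\nu$. The functions $f=-\log\sigma_1$ and $g=\log\sigma_2$ satisfy b), and they satisfy a) on $A_1\times A_2$.

Consequently $a:=\inf_{A_2}g$ is finite and $f\le a+b$ on $A_1$. Since $\mathsf c\ge0$,
$$a\le g(y)\le f(x)\le a+b\qquad\gamma\text{-a.e.}$$
Removing null sets from $A_1$ and $A_2$, we may assume that both functions take values in $[a,a+b]$. Subtract $a$ from both, then set $f=0$ off $A_1$ and $g=b$ off $A_2$. This gives a) and b).

An increasing and a decreasing function of one random variable have nonpositive covariance, while two increasing functions have nonnegative covariance. Together with b), this gives the outer inequalities in
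$$
\mu(f>s)\ \ge\ \gamma^{\mathrm x}(f>s)\ \ge\ \gamma^{\mathrm y}(g>s)\ \ge\ \nu(g>s).
$$
The middle one holds because $f(x)\ge g(y)$ $\gamma$-a.e. This proves c).

The first inequality in d) follows from b) by Jensen's inequality. For the second, (2.6) and (2.7) give
$$\mathrm{KL}(\gamma^{\mathrm x}\Vert\mu)\ge\operatorname{Var}_\mu f\int_0^1te^{-t}dt\ge\tfrac14\operatorname{Var}_\mu f.$$
The same holds for $g$, and the two entropies sum to at most $\mathsf B$. $\square$

Properties a)–d) are unchanged when the same constant is added to $f$ and $g$. We call the potentials *balanced* when this constant is chosen so that
$$
\int e^{-f}d\mu=\int e^gd\nu=e^{-\mathsf B/2}.\tag{2.8}
$$

## 3 Tensorization of truncated transport costs

We now compare a truncated transport problem on the product with the Entropy-Transport problems of the factors. No metric structure is needed.

**Theorem 3.1 (Tensorization).** *Let $\mathsf c_n\le1$ be costs on $X_n\times X_n$. Put*
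$$
\mathbf c(x,y)=1\wedge\sum_n\mathsf c_n(x_n,y_n),\qquad T=\mathsf T_{\mathbf c}(\boldsymbol\mu,\boldsymbol\nu),\qquad B(\varepsilon)=\sum_n\mathsf B_{\varepsilon\mathsf c_n}(\mu_n,\nu_n).
$$
*For every $\varepsilon\in(0,1]$:*

- **(i)** *$T\le\varepsilon/4+B(\varepsilon)/\varepsilon$;*
- **(ii)** *if $B(\varepsilon)>\varepsilon^2$, then $T\ge\frac3{44}\,\varepsilon$.*

*Proof.* **Step 1:** *the upper bound.* We combine Pinsker's inequality with a coupling, in the spirit of Marton [16]. Assume $B(\varepsilon)<\infty$. Let $\gamma_n$ be optimal for $\mathsf B_{\varepsilon\mathsf c_n}(\mu_n,\nu_n)$, and let $\Gamma=\bigotimes_n\gamma_n$. Relative entropy is additive on products, so $B(\varepsilon)=H+\varepsilon K$ with
$$
H=\mathrm{KL}(\Gamma^{\mathrm x}\Vert\boldsymbol\mu)+\mathrm{KL}(\Gamma^{\mathrm y}\Vert\boldsymbol\nu),\qquad K=\sum_n\int\mathsf c_n\,d\gamma_n .
$$
Glue to $\Gamma$ a maximal coupling of $\boldsymbol\mu$ with $\Gamma^{\mathrm x}$ and a maximal coupling of $\Gamma^{\mathrm y}$ with $\boldsymbol\nu$. Since $\mathbf c\le1$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$,
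$$
T\le\mathrm{TV}(\Gamma^{\mathrm x},\boldsymbol\mu)+\mathrm{TV}(\Gamma^{\mathrm y},\boldsymbol\nu)+\int\mathbf c\,d\Gamma\le\sqrt H+K\le\frac\varepsilon4+\frac{B(\varepsilon)}\varepsilon.\tag{3.1}
$$

**Step 2:** *choice of the potentials.* Suppose $B(\varepsilon)>\varepsilon^2$. By continuity there are a finite $N$ and $s\in(0,1)$ with
$$\sum_{n\le N}\mathsf B_{s\varepsilon\mathsf c_n}(\mu_n,\nu_n)=\varepsilon^2.$$
All indices below are at most $N$. Apply Lemma 2.2 to $s\varepsilon\mathsf c_n$ with $b=\varepsilon$, and divide the potentials by $\varepsilon$. We obtain $f_n,g_n:X_n\to[0,1]$ with $f_n(x)-g_n(y)\le\mathsf c_n(x,y)$.

By Lemma 2.2 c), the quantile coupling provides independent pairs $(\xi_n,\xi_n')$ such that $\xi_n$ has law $(f_n)_\sharp\mu_n$, $\xi_n'$ has law $(g_n)_\sharp\nu_n$, and
$$0\le\xi_n'\le\xi_n\le1 .$$
With $\delta_n:=\mathbb E(\xi_n-\xi_n')$, Lemma 2.2 d) gives
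$$
\sum_n\delta_n\ge\varepsilon,\qquad\sum_n\big(\operatorname{Var}\xi_n+\operatorname{Var}\xi_n'\big)\le4.\tag{3.2}
$$

**Step 3:** *truncation.* Let $m=\sum_n\mathbb E\xi_n'$ and $I=[m-5,m+6]$. Let $\varphi$ be the distribution function of the uniform law on $I$. Since $\varphi(u)-\varphi(v)\le1\wedge(u-v)_+$,
$$
\varphi\Big(\sum_nf_n(x_n)\Big)-\varphi\Big(\sum_ng_n(y_n)\Big)\le\mathbf c(x,y).
$$
We integrate against any coupling of $\boldsymbol\mu$ and $\boldsymbol\nu$, and replace the variables one at a time as in Lindeberg's method:
$$
T\ge\mathbb E\varphi\Big(\sum_n\xi_n\Big)-\mathbb E\varphi\Big(\sum_n\xi'_n\Big)=\sum_n\mathbb E\big[\varphi(Z_n+\xi_n)-\varphi(Z_n+\xi_n')\big],\tag{3.3}
$$
where $Z_n=\sum_{j<n}\xi_j+\sum_{j>n}\xi_j'$. Every integrand on the right is nonnegative, because $\xi_n\ge\xi_n'$.

Let $N'$ be the first index with $\delta_1+\dots+\delta_{N'}\ge\varepsilon$. For $n\le N'$,
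$$
\mathbb EZ_n=m-\mathbb E\xi_n'+\sum_{j<n}\delta_j\in[m-1,m+1],\qquad\operatorname{Var}Z_n\le4 .
$$
By Chebyshev's inequality, $|Z_n-m|\le5$ with probability at least $3/4$. On this event $Z_n+[0,1]\subset I$, and $\varphi$ has slope $1/11$ on $I$. Since $Z_n$ is independent of $(\xi_n,\xi_n')$, the $n$-th term of (3.3) is at least $\frac3{44}\delta_n$. Summing over $n\le N'$ proves (ii). $\square$

**Remark 3.2 (Product plans are almost optimal).** By the gluing in Step 1, $T$ is the minimum over all probability plans $\Gamma$ of
$$\mathrm{TV}(\Gamma^{\mathrm x},\boldsymbol\mu)+\mathrm{TV}(\Gamma^{\mathrm y},\boldsymbol\nu)+\int\mathbf c\,d\Gamma .$$
This is an Entropy-Transport problem with the total variation entropy, as in [17]. A product plan solves it up to a factor $19$. Indeed, if $0<T\le1/15$, then (ii) forces $B(\varepsilon)\le\varepsilon^2$ at $\varepsilon=15T$, and (3.1) applies. If $T>1/15$, take $\boldsymbol\mu\otimes\boldsymbol\nu$. If $T=0$, take a product of couplings of zero cost.

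# Part II. The probabilistic meaning of the Hellinger–Kantorovich distance

## 4 Couplings of independent sequences

We return to the setting (1.1) and apply Theorem 3.1 with $\mathsf c_n=1\wedge\mathsf d_n^2$. Then $\mathbf c=1\wedge\mathbf d^2$ and $T=\mathsf W^2_{\mathbf d\wedge1}(\boldsymbol\mu,\boldsymbol\nu)$.

### 4.1 The truncated Kantorovich–Wasserstein distance

**Theorem 4.1 (Dimension-free formula).** *With $\Lambda$ as in (1.4),*
$$\tfrac15\Lambda\le\mathsf W_{\mathbf d\wedge1}(\boldsymbol\mu,\boldsymbol\nu)\le\tfrac43\Lambda .$$

*Proof.* Write $\varepsilon=\lambda^2$. If $\lambda$ is admissible in (1.4), then (2.5) gives $B(\varepsilon)\le\frac43\varepsilon^2$. By Theorem 3.1(i),
$$T\le\tfrac{19}{12}\lambda^2\le\big(\tfrac43\lambda\big)^2.$$
If no $\lambda$ is admissible, the upper bound follows from $T\le1$.

If $0<\lambda<\Lambda$, then (2.5) gives $B(\varepsilon)>\frac45\varepsilon^2$. By (2.4), $B(\frac45\varepsilon)>(\frac45\varepsilon)^2$. Theorem 3.1(ii) yields $T\ge\frac3{55}\lambda^2\ge(\lambda/5)^2$. Let $\lambda\uparrow\Lambda$. $\square$

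### 4.2 The dichotomy

**Theorem 4.2 (Kakutani dichotomy for $\mathsf{HK}$).**

- **a)** *If $\sum_n\mathsf{HK}^2_{\mathsf d_n}(\mu_n,\nu_n)<\infty$, some coupling of $\boldsymbol\mu$ and $\boldsymbol\nu$ is concentrated on $\{\mathbf d<\infty\}$.*
- **b)** *If $\sum_n\mathsf{HK}^2_{\mathsf d_n}(\mu_n,\nu_n)=\infty$, there are Borel sets $A,A'\subset\mathbf X$ with $\boldsymbol\mu(A)=\boldsymbol\nu(A')=1$ and $\mathbf d=\infty$ on $A\times A'$.*

*Proof.* Put $\beta_n=\mathsf B_{\mathsf c_n}(\mu_n,\nu_n)$. By (2.1) and (2.5), the series in the statement converges exactly when $\sum_n\beta_n$ does.

a) Choose $0=N_0<N_1<\cdots$ with $\sum_{n>N_k}\beta_n\le4^{-k}$ for $k\ge1$, and set
$$D_k=\sum_{N_k<n\le N_{k+1}}\mathsf d_n^2(x_n,y_n).$$
For $k\ge1$, apply Theorem 3.1(i) with $\varepsilon=2^{-k}$ to the $k$-th block of coordinates. It gives a coupling of that block with $\mathbb E(1\wedge D_k)\le2^{1-k}$.

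Couple the block $k=0$ arbitrarily, and take the blocks independent. Then $\sum_k1\wedge D_k<\infty$ almost surely. Every $D_k$ is finite, so $\mathbf d^2=\sum_kD_k<\infty$ almost surely.

b) Let $f_n,g_n$ be balanced potentials for $\mathsf c_n$. Choose $N_k$ with $\exp(-\frac12\sum_{n\le N_k}\beta_n)\le2^{-k}$, and put
$$F_k(x)=\sum_{n\le N_k}f_n(x_n),\qquad G_k(y)=\sum_{n\le N_k}g_n(y_n).$$
By (2.8), $\sum_ke^{-F_k}$ is $\boldsymbol\mu$-integrable and $\sum_ke^{G_k}$ is $\boldsymbol\nu$-integrable. Hence $A=\{F_k\to+\infty\}$ and $A'=\{G_k\to-\infty\}$ have full measure. Finally, $\mathbf d^2(x,y)\ge F_k(x)-G_k(y)$ for every $k$. $\square$

For $\mathsf d_n=\frac\pi2\mathbf 1_{x\ne y}$ we have $\mathsf{HK}_{\mathsf d_n}=\mathsf{Hell}$. Then b) gives singularity, and a) says that $\boldsymbol\mu$ and $\boldsymbol\nu$ agree on tail events. If $\mu_n\sim\nu_n$, the singular part of either product is carried by the tail event where the likelihood ratios are unbounded. This recovers Kakutani's theorem.

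### 4.3 Bounded Lipschitz distances and concave costs

Let $\rho_n$ be complete distances inducing the topologies of the $X_n$, and let $\rho=\sum_n\rho_n$. Write $\Lambda_t$ for the quantity (1.4) associated with the distances $\mathsf d_n=\sqrt{\rho_n/t}$.

**Corollary 4.3.** *For $t>0$, the bounded Lipschitz distance $T(t):=\mathsf T_{1\wedge(\rho/t)}(\boldsymbol\mu,\boldsymbol\nu)$ satisfies $\frac1{25}\Lambda_t^2\le T(t)\le2\Lambda_t^2$. For $0<\theta<1$,*
$$
\frac{\theta(1-\theta)}{25}\int_0^\infty\Lambda_t^2\,t^{\theta-1}dt\le\mathsf T_{\rho^\theta}(\boldsymbol\mu,\boldsymbol\nu)\le8\int_0^\infty\Lambda_t^2\,t^{\theta-1}dt .
$$

*Proof.* The first statement is Theorem 4.1. The lower bound then follows from
$$\rho^\theta=\theta(1-\theta)\int_0^\infty\big(1\wedge(\rho/t)\big)\,t^{\theta-1}dt .$$

For the upper bound we may assume finitely many factors, since optimal values converge along increasing sequences of lower semicontinuous costs. By Kantorovich–Rubinstein duality [23], it suffices to bound $\int u\,d(\boldsymbol\mu-\boldsymbol\nu)$ for bounded $u$ with $|u(x)-u(y)|\le\rho^\theta(x,y)$.

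We use the classical dyadic decomposition of Hölder functions. For $k\in\mathbb Z$ let
$$u_k(x)=\inf_y\big(u(y)+2^{k(\theta-1)}\rho(x,y)\big).$$
Each $u_k$ is $2^{k(\theta-1)}$-Lipschitz and satisfies $0\le u-u_k\le2^{k\theta}$. Moreover $u_k\downarrow\inf u$ as $k\to+\infty$. So $u-\inf u$ is the sum of the nonnegative functions $v_k=u_k-u_{k+1}$, and
$$|v_k(x)-v_k(y)|\le2^{1+k\theta}\big(1\wedge2^{-k}\rho(x,y)\big).$$
As $T(t)$ is nonincreasing,
$$\int u\,d(\boldsymbol\mu-\boldsymbol\nu)\le2\sum_k2^{k\theta}\,T(2^k)\le4\int_0^\infty T(t)\,t^{\theta-1}dt.\qquad\square$$

The corollary determines the transport cost of $\mathbf d^p$, $0<p<2$, when the squares $\mathsf d_n^2$ are themselves distances. We do not obtain such a formula for general $\ell^2$ products.

### 4.4 Examples

**E.1 Shifted uniform laws.** Let $\mu$ and $\nu$ be uniform on $[0,1]$ and $[a,1+a]$, with $0<a\le1/16$, and let $\mathsf c=1\wedge|x-y|$. We claim that
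$$\tfrac38a^{3/2}\le\mathsf B_{\mathsf c}(\mu,\nu)\le5a^{3/2}.$$

Put $w=\sqrt a$. For the upper bound, map $[a,a+w]$ affinely onto $[0,a+w]$, fix $[a+w,1-w]$, and map $[1-w,1+a]$ affinely onto $[1-w,1]$. This increasing map moves a $\nu$-mass at most $3w$, by at most $a$. The image of $\nu$ has a density $\sigma$ with
$$\mathrm{KL}(\sigma\mu\Vert\mu)\le\int(\sigma-1)^2d\mu\le2a^2/w .$$
Hence $\mathsf B_{\mathsf c}\le3wa+2a^2/w=5a^{3/2}$.

For the lower bound, let $f(x)=(w-|x|)_+$, so that $f(x)-f(y)\le\mathsf c(x,y)$. The variational formula for entropy gives
$$
\mathsf B_{\mathsf c}\ge-\log\int e^{-f}d\mu-\log\int e^fd\nu\ge\int_0^af\,dx-\tfrac32\int_0^wf^2dx\ge\big(\tfrac78-\tfrac12\big)a^{3/2}.
$$
Theorem 4.2 now gives the criterion $\sum a_n^{3/2}<\infty$ stated in the Introduction.

**E.2 Biased coins.** Let $X_n=\{0,1\}$, $\mu_n(\{1\})=\frac12$ and $\nu_n(\{1\})=\frac12+a_n$, where $\frac12\ge a_1\ge a_2\ge\dots>0$. Let $\mathbf d$ be the Euclidean distance, so that $\rho=\mathbf d^2$ is the Hamming distance. We claim that for $0<p<2$
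$$
\text{some coupling has }\ \mathbb E\,\mathbf d^p<\infty\quad\Longleftrightarrow\quad\sum_na_n\,n^{(p-2)/4}<\infty.\tag{4.1}
$$

For the cost $\kappa\mathbf 1_{x\ne y}$ on the $n$-th factor,
$$\tfrac14\,(a_n^2\wedge\kappa a_n)\le\mathsf B\le4\,(a_n^2\wedge\kappa a_n).$$
The upper bound uses either a maximal coupling or the diagonal plan with marginals $\nu_n$. For the lower bound, a plan either moves mass at least $a_n/2$, or changes the two marginals by at least $a_n/2$ in total. In the second case Pinsker's inequality applies.

For $t\ge1$ put $K(t)=\inf_b\big(\|b\|_2+\|a-b\|_1/t\big)$. For each $n$, one of $|b_n|$ and $|a_n-b_n|$ is at least $a_n/2$. Therefore
$$\sum_na_n^2\wedge(\varepsilon a_n/t)\le4K(t)^2+2\varepsilon K(t).$$
Conversely, if this sum is at most $4\varepsilon^2$, splitting $a$ at height $\varepsilon/t$ gives $K(t)\le6\varepsilon$. By Theorem 3.1, $T(t)$ is thus comparable to $1\wedge K(t)$ for $t\ge1$.

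By Corollary 4.3, the left side of (4.1) holds exactly when $a$ belongs to the interpolation space $(\ell^2,\ell^1)_{p/2,1}$. This is the Lorentz space $\ell^{q,1}$ with $1/q=(2+p)/4$ [2, Theorem 5.2.1], which proves (4.1).

For $a_n=\frac12n^{-\alpha}$ we obtain three different thresholds. Finite distance is possible exactly for $\alpha>\frac12$, and finite mean distance exactly for $\alpha>\frac34$. Coupling the coordinates independently gives finite distance only for $\alpha>1$.

## 5 The Gaussian regime

In Section 4, $\mathsf{HK}$ matters only up to constants. Its precise values appear when every factor carries little information. Consider Strassen's problem [20]:
$$
S(r):=\min_\pi\pi(\mathbf d>r)=\sup_{A\text{ compact}}\big(\boldsymbol\mu(A)-\boldsymbol\nu(A^r)\big).\tag{5.1}
$$
Here $\pi$ ranges over couplings, $A^r=\{y:\mathbf d(x,y)\le r\text{ for some }x\in A\}$, and the second equality is Strassen's theorem. Let $h(r)\ge0$ be defined by (1.5).

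**Theorem 5.1 (Exact limit).** *For all $M,\delta>0$ there is $\eta>0$ with the following property. If finitely many pairs $\mu_n,\nu_n$ satisfy*
$$
e^{-\eta}\mu_n\le\nu_n\le e^\eta\mu_n,\qquad\sum_n\mathsf{Hell}^2(\mu_n,\nu_n)\le M,
$$
*then, for arbitrary distances $\mathsf d_n$ and every $r>0$,*
$$\big|S(r)-\big(2\Phi(h(r))-1\big)\big|\le\delta .$$

*Proof.* By rescaling the distances we may take $r=1$. Consider any sequence of data with $M$ fixed and $1>\eta\to0$, and omit its index. It suffices to find a subsequence along which the error tends to $0$.

**Step 1:** *the potentials are small.* Consider one pair $\mu,\nu$ and a cost $\mathsf c$ vanishing on the diagonal. Apply Lemma 2.2 to $\mathsf c\wedge1$, with balanced potentials. Then $f\le g$ pointwise, while $f(x)\ge g(y)$ $\gamma$-a.e. For $s=\eta/2$,
$$
\int_{\{g>s\}}e^gd\nu\le\int_{\{f>s\}}e^{-f}d\mu\le e^{-s}\mu(g>s)\le e^s\nu(g>s).
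$$
This forces $\nu(g>s)=0$. In the same way,
$$
\int_{\{f<-s\}}e^{-f}d\mu\le\int_{\{g<-s\}}e^gd\nu\le e^{-s}\nu(f<-s)\le e^s\mu(f<-s)
$$
forces $\mu(f<-s)=0$. Hence
$$
-\eta/2\le f\le g\le\eta/2\quad\text{a.e.},\qquad\mathsf c\le\eta\quad\gamma\text{-a.e.}\tag{5.2}
$$
In particular $\gamma$ is also optimal for the untruncated cost $\mathsf c$, and its marginal densities lie in $[e^{-\eta},e^\eta]$. Lemma 2.2 d) gives $\mathsf B_{\mathsf c}\le\eta$. By (2.3), and by testing (1.2) with the diagonal plan $\sqrt{d\mu\,d\nu}$,
$$(1-\eta/4)\,\mathsf B_{\mathsf c}\le\mathsf{LET}_{\mathsf c}\le\mathsf{Hell}^2 .$$

In the rest of the proof write $B(a)=\sum_n\mathsf B_{a\mathsf d_n^2}(\mu_n,\nu_n)$. Then $B(a)\le2M$. Using the optimal plans for $a\mathsf d_n^2$ as competitors for the costs $\ell(\sqrt a\,\mathsf d_n)$, we get from (5.2)
$$
(1-\eta/4)B(a)\le\sum_n\mathsf{HK}^2_{\sqrt a\,\mathsf d_n}(\mu_n,\nu_n)\le\frac{\ell(\sqrt\eta)}\eta B(a).
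$$
Both factors tend to $1$. Put
$$b(t)=\sup_{a>0}\big(B(a)-at\big),\qquad t\ge0.$$
This function is convex and nonincreasing, with values in $[0,2M]$, and $b(1)-h(1)^2\to0$. Passing to a subsequence, assume $b(1)\to h^2$ with $h\ge0$. We must show that $S(1)\to2\Phi(h)-1$.

**Step 2:** *the lower bound.* We may assume $h>0$. Choose $a$, depending on the data, with $B(a)-a\to h^2$. Let $\gamma_n,f_n,g_n$ be given by Step 1 for the costs $a\mathsf d_n^2$, and put
$$\Gamma=\bigotimes_n\gamma_n,\qquad F=\sum_nf_n(x_n),\qquad G=\sum_ng_n(y_n).$$
Then $B(a)=H+aK$, where $H$ is the sum of the two marginal entropies of $\Gamma$ and $K=\int\mathbf d^2d\Gamma$.

By Lemma 2.2 d) we may assume $\operatorname{Var}_{\boldsymbol\mu}F\to v^2$ with $0\le v<\infty$. Under $\Gamma$, the variable $F-G=a\mathbf d^2$ is a sum of independent terms in $[0,\eta]$. Its variance is therefore at most $\eta aK\le2M\eta$. By (2.7) and (5.2), it follows that $\operatorname{Var}_{\boldsymbol\nu}G\to v^2$ as well. Now (2.6) gives
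$$
H\to v^2,\qquad\int F\,d(\boldsymbol\mu-\Gamma^{\mathrm x})\to v^2,\qquad\int G\,d(\Gamma^{\mathrm y}-\boldsymbol\nu)\to v^2 .
$$
Consequently
$$
\int F\,d\boldsymbol\mu-\int G\,d\boldsymbol\nu-a=aK-a+2v^2+o(1)\longrightarrow h^2+v^2 .
$$

Since $F-G\le a$ on $\{\mathbf d\le1\}$, for every $s$ we have
$$S(1)\ge\boldsymbol\mu(F>s+a)-\boldsymbol\nu(G>s).$$
Take $s=\int G\,d\boldsymbol\nu+(h^2+v^2)/2$. If $v=0$, the right side tends to $1$ by Chebyshev's inequality. If $v>0$, Lindeberg's theorem applies by (5.2), and the right side tends to
$$2\Phi\Big(\frac{h^2+v^2}{2v}\Big)-1\ \ge\ 2\Phi(h)-1 .$$

**Step 3:** *a product plan below the threshold.* Fix $\tau\in(0,\frac12)$ and let $a_j=\tau(1+\tau)^j$ for $j\ge0$. Let $H_j$ and $K_j$ be the total entropy and the total quadratic cost of the plans of Step 1 for $a_j\mathsf d_n^2$. Since $K_j\le2M/a_j$, there is a first $j$ with $K_j\le1-\tau$.

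If $j=0$, let $\gamma_n$ be these plans. Their total entropy satisfies $H\le B(\tau)\le b(1)+\tau$.

If $j\ge1$, let $\gamma_n$ be a convex combination of the plans for $a_{j-1}$ and $a_j$. We use the same weights for all $n$, chosen so that the total cost is $K=1-\tau$. For $i\in\{j-1,j\}$ we have $H_i\le B(a_j)-a_{j-1}K_i$. By convexity of the entropy and of $b$,
$$
H\le B(a_j)-a_j\frac{1-\tau}{1+\tau}\le b(1-2\tau)\le b(1)+4M\tau .
$$

In both cases $K\le1-\tau$, and $\mathsf d_n^2\le\eta/\tau$ holds $\gamma_n$-a.e. By Chebyshev's inequality, $\Gamma=\bigotimes_n\gamma_n$ satisfies
$$
\Gamma(\mathbf d>1)\le\eta/\tau^3\to0,\qquad\limsup H\le h^2+(4M+1)\tau.\tag{5.3}
$$

**Step 4:** *the upper bound.* Take a subsequence realizing $\limsup S(1)$ along which
$$\mathrm{KL}(\Gamma^{\mathrm x}\Vert\boldsymbol\mu)\to v_1^2/2,\qquad\mathrm{KL}(\Gamma^{\mathrm y}\Vert\boldsymbol\nu)\to v_2^2/2,\qquad v_1,v_2\ge0 .$$
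The function $\log(d\Gamma^{\mathrm x}/d\boldsymbol\mu)$ is a sum of independent terms bounded by $\eta$. By (2.6), (2.7) and Lindeberg's theorem, its law tends to $N(-v_1^2/2,v_1^2)$ under $\boldsymbol\mu$, and to $N(v_1^2/2,v_1^2)$ under $\Gamma^{\mathrm x}$. The same holds for $\Gamma^{\mathrm y}$ and $\boldsymbol\nu$, with $v_2$.

Put $\Psi_v(u)=\Phi(\Phi^{-1}(u)-v)$, a continuous increasing function on $[0,1]$. As usual for a Gaussian limit experiment, the Neyman–Pearson lemma gives, uniformly over Borel sets $E$,
$$
\Gamma^{\mathrm x}(E)\ge\Psi_{v_1}(\boldsymbol\mu(E))-o(1),\qquad\boldsymbol\nu(E)\ge\Psi_{v_2}(\Gamma^{\mathrm y}(E))-o(1).
$$
When $v_i=0$, the corresponding bound follows from Pinsker's inequality.

By (5.3), $\Gamma^{\mathrm y}(A^1)\ge\Gamma^{\mathrm x}(A)-o(1)$ uniformly over compact $A$. We chain the three inequalities using $\Psi_{v_2}\circ\Psi_{v_1}=\Psi_{v_1+v_2}$, as in [7]. By (5.1),
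$$
\limsup S(1)\le\max_{0\le u\le1}\big(u-\Psi_{v_1+v_2}(u)\big)=2\Phi\Big(\frac{v_1+v_2}2\Big)-1 .
$$
Finally, (5.3) gives
$$\Big(\frac{v_1+v_2}2\Big)^2\le\frac{v_1^2+v_2^2}2\le h^2+(4M+1)\tau.$$
Let $\tau\downarrow0$. $\square$

## 6 Poisson processes

So far all measures have had unit mass. Measures of arbitrary mass enter as intensities of Poisson processes.

Let $\mu,\nu$ be $\sigma$-finite Borel measures on $X$, and let $\mathsf d$ be a distance. Define $\mathsf{HK}_{\mathsf d}(\mu,\nu)\in[0,\infty]$ by (1.2) and (1.3), allowing plans of infinite mass.

A *partial matching* is a triple $(\omega,\omega',\zeta)$ on one probability space. Here $\omega$ and $\omega'$ are Poisson processes with intensities $\mu$ and $\nu$, not necessarily independent. The third element $\zeta$ is a point process on $X\times X$ with $\zeta^{\mathrm x}\le\omega$ and $\zeta^{\mathrm y}\le\omega'$. The cost of the matching is
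$$
C=\int\mathsf d^2\,d\zeta+(\omega-\zeta^{\mathrm x})(X)+(\omega'-\zeta^{\mathrm y})(X).
$$

**Theorem 6.1 (Poisson dichotomy).** *The following are equivalent:*

- **a)** *$\mathsf{HK}_{\mathsf d}(\mu,\nu)<\infty$;*
- **b)** *some partial matching has $C<\infty$ almost surely;*
- **c)** *some partial matching has $C<\infty$ with positive probability.*

*Proof.* **a) ⇒ b).** Let $\gamma$ have finite value in (1.2) for the cost $\ell(\mathsf d)$. It is $\sigma$-finite, because its marginals are. Let $\zeta_0$ be a Poisson process with intensity $\gamma$. Then
$$\mathbb E\int\mathsf d^2d\zeta_0\le\int\ell(\mathsf d)\,d\gamma<\infty,$$
and $\zeta_0^{\mathrm x}$ is a Poisson process with intensity $\sigma_1\mu$.

Since $(\sqrt s-1)^2\le U(s)$, we can partition $X$ into Borel sets $E_0,E_1,\dots$ of finite $(1+\sigma_1)\mu$-measure such that
$$q_k:=\int_{E_k}(\sqrt{\sigma_1}-1)^2d\mu\le4^{-k}\qquad(k\ge1).$$
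On $E_k$, the Poisson laws with intensities $\mu$ and $\sigma_1\mu$ have Hellinger affinity $e^{-q_k/2}$. Their total variation distance is thus at most $\sqrt{1-e^{-q_k}}$, which is at most $2^{-k}$ for $k\ge1$. Couple them maximally and independently over $k$. By the Borel–Cantelli lemma, the two resulting processes differ by finitely many points. The same construction applies to $\nu$ and $\sigma_2\nu$.

Gluing these couplings to $\zeta_0$ gives Poisson processes $\omega$ and $\omega'$ that differ from $\zeta_0^{\mathrm x}$ and $\zeta_0^{\mathrm y}$ at finitely many points. Delete from $\zeta_0$ the finitely many pairs having a coordinate at such a point. This gives a partial matching of finite cost.

**b) ⇒ c)** is immediate.

**c) ⇒ a).** Choose $R$ with $p:=\mathbb P(C\le R)>0$, and let $\mathbb Q=\mathbb P(\,\cdot\mid C\le R)$. Delete from $\zeta$ the pairs with $\mathsf d>1$. Under $\mathbb Q$ there are at most $R$ of them, so at most $2R$ points of each process remain unmatched. Let $\gamma$ be the intensity under $\mathbb Q$ of the remaining pairs. Then $\int\ell(\mathsf d)\,d\gamma\le\frac54R$.

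Since $\mathbb Q\le\mathbb P/p$, the intensity of $\omega$ under $\mathbb Q$ has the form $s\mu$ with $0\le s\le1/p$. If $u$ is bounded and vanishes outside a set of finite measure, then
$$
\int u\,(s-1)\,d\mu=\mathbb E_{\mathbb Q}\Big[\int u\,d\omega-\int u\,d\mu\Big]\le p^{-1/2}\|u\|_{L^2(\mu)},
$$
because $\int u\,d\omega$ has variance $\|u\|^2_{L^2(\mu)}$ under $\mathbb P$. Hence $s-1\in L^2(\mu)$.

Moreover, $\gamma^{\mathrm x}=\sigma_1\mu$ with $0\le\sigma_1\le s$ and $\int(s-\sigma_1)\,d\mu\le2R$. As $s-\sigma_1$ is bounded, it also lies in $L^2(\mu)$. The inequality $U(\sigma_1)\le(\sigma_1-1)^2$ now gives $\int U(\sigma_1)\,d\mu<\infty$. The same argument applies to $\gamma^{\mathrm y}$, so $\gamma$ has finite value in (1.2). $\square$
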